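# Optimization and Optimality Test for Unweighted Independence Systems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Two promise problems are shown to reduce to each other in polynomial time:

1) Given a circuit that recognizes the maximum cardinality solutions in every restriction of an independence system, find a maximum independent set.
2) (Sink-of-Verifiable-Line) Given the start of an exponentially long sequence, a circuit computing successors, and a circuit recognizing the $i$-th term, find the last term.

An algorithm, even a randomized one, that sees an $n$-element system only through such an optimality test needs $2^{\Omega(n^{1/65})}$ tests. In contrast, $O(n^2)$ tests suffice if weights 1 and 2 are admitted.

Assuming NP $\not\subseteq$ BPP, we also obtain, relative to an oracle, an NP-hard unweighted problem whose optimality test is not NP-hard.

**Key words:** Independence system, optimality test, oracle algorithm, verifiable line, polynomial transformation.

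## 1 Introduction

An *independence system* on a set $E$ of $n$ elements is a nonempty family of subsets, called independent, that is closed under taking subsets. Examples are the bipartite edge sets of a graph (the Max-Cut Problem) and the cliques of a graph. The *optimality test* of the system receives sets $C\subseteq U\subseteq E$ and tells whether $C$ is an independent subset of $U$ of maximum cardinality. With $U=C$, it tells whether $C$ is independent.

Hohmann and Kern [9] showed that an optimality test for unweighted graphs suffices to compute a maximum cut, and concluded that the test is NP-hard. They noted that maximum cliques behave in the same way, and asked for a general result behind such examples. For *weighted* 0/1 problems there is one (Schulz [13]). Their examples, however, are unweighted, and their proof relies on a gadget that simulates edges of weight 2. We determine what the test is worth when no such gadget is available. Consider the following two problems.

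**MAX:** Given a Boolean circuit that is promised to compute the optimality test of an independence system, find a maximum independent set.

**SVL** (Sink-of-Verifiable-Line [1, 4]): Given are a string $x_0\in\{0,1\}^\ell$, a number $T$ in binary, and circuits $S$ and $V$. Define the *labels* $x_{i+1}=S(x_i)$. It is promised that, for $0\le i\le T$, we have $V(i,x)=1$ if and only if $x=x_i$. Find $x_T$.

Our main result, Theorem 3.2, is that MAX and SVL are polynomially equivalent. Thus a polynomial test yields a polynomial algorithm for every class of unweighted independence systems if and only if SVL can be solved in polynomial time. Under known cryptographic assumptions it cannot (see Remark 3).

Both reductions also work with oracles in place of circuits. In Section 4 this gives an unconditional lower bound of $2^{\Omega(n^{1/65})}$ tests. It also gives a negative answer to the question of [9] in its NP-hardness form, relative to an oracle and assuming NP $\not\subseteq$ BPP.

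## 2 Finding an Optimal Solution

We first recall the method of [9, Section 4], which applies to any independence system.

Let $C$ be independent but not maximum. Start with $U=E$, and delete each element of $U\setminus C$ in turn if $C$ stays suboptimal without it. Let $N=U\setminus C$ at the end; this set is nonempty. Every independent $C'\subseteq U$ larger than $C$ now contains $N$. It also has $|C'|=|C|+1$, for otherwise an element of $N$ could be dropped from it.

Next give weight 2 to the elements of a set $F\subseteq C$, and weight 1 to the rest of $U$. Then $C$ is suboptimal exactly if one of the sets $C'$ contains $F$. If $F$ is grown greedily subject to this condition, then $N\cup F$ ends up as one of the sets $C'$. This gives

**Proposition 2.1** (essentially [9]): If the test also accepts weights 1 and 2 on $U$, a maximum independent set can be found with $O(n^2)$ tests. □

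Without weights, the second half of the method is lost. We can still arrange an exhaustive search so that each of its stages can be verified.

Let $E=\{1,\dots,n\}$ with $n\ge2$. Call one set *better* than another if it is larger, or if it has the same size and a lexicographically smaller incidence vector. Let $M(U)$ be the best independent subset of $U$.

**Claim 1:** Given $C\subseteq U$, at most $n+1$ tests decide whether $C=M(U)$.

*Proof:* First test that $C$ is optimal in $U$. For $e\in C$ put
$$U_e=\{f\in C: f<e\}\cup\{f\in U:f>e\}.$$
A subset of $U$ is lexicographically smaller than $C$ if and only if it lies in some $U_e$. Hence $C=M(U)$ if and only if no $U_e$ contains an independent set of size $|C|$. Since $C-e\subseteq U_e$, this says that $C-e$ is optimal in $U_e$ for every $e\in C$. □

**Claim 2:** $M(U)$ can be computed from the sets $M(U-e)$, $e\in U$, with one test.

*Proof:* If $U$ is independent, then $M(U)=U$. Otherwise $M(U)$ is a proper subset of $U$, and so it is the best of the sets $M(U-e)$. □

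Take the complete $n$-ary tree of depth $n$ and attach the set $E$ to its root. If a node carries $U$, its $e$-th child carries $U-e$ when $e\in U$, and $\emptyset$ otherwise. All leaves then carry $\emptyset$.

For $0\le i\le T:=n^n$, the first $i$ leaves split into at most $n^2$ maximal complete subtrees. Let $x_i$ consist of $i$ and the sets $M(U)$ for the roots of these subtrees, padded to a fixed length. By Claim 1, $x_i$ can be recognized in polynomial time.

To obtain $x_{i+1}$, increase $i$ and append $\emptyset$ for the next leaf. Then, as long as the list contains all children of one node, replace their entries by the entry of that node, using Claim 2. The list in $x_0$ is empty, and the list in $x_T$ is $M(E)$. We obtain

**Proposition 2.2:** MAX reduces to SVL in polynomial time. □

## 3 An Independence System Based on a Verifiable Line

For the converse, fix an instance of SVL. Replacing $x_i$ by $(i,x_{\min(i,T)})$, we may assume that $T=2^h$ with $h\ge1$.

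It is convenient to pass to complements. Call $D\subseteq E$ a *cover* if $E\setminus D$ is independent, and let $\tau(X)$ be the least size of a cover containing $X$. The optimality test then reads: given $X\subseteq D$, is $D$ a cover with $|D|=\tau(X)$?

We shall store labels in covers, in such a way that a very small cover must hold a label far along the line. The difficulty is to answer every test without knowing those labels. It will turn out that any label on which the answer depends can be read off from $D$ itself.

### The construction

A *node* is a binary word $v$ of length $|v|\le h$. The empty word $\varepsilon$ is the *root*, and the words of length $h$ are the *leaves*. We write $w\preceq v$ if $w$ is a prefix of $v$, possibly $v$ itself. Put
$$a(v)=\sum_{i=1}^{|v|}v_i2^{h-i},\qquad b(v)=a(v)+2^{h-|v|},$$
$$z_v=x_{\lfloor (a(v)+b(v))/2\rfloor},\qquad y_v=x_{b(v)}.$$
Thus $v$ stands for a segment of the line, with middle label $z_v$ and last label $y_v$. If $v$ is not a leaf, then
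$$a(v0)=a(v),\qquad z_v=y_{v0}=x_{a(v1)},\qquad y_v=y_{v1}.\tag{1}$$
The *name* $\nu_v$ is the word $v$ followed by the labels $x_{a(w)}$ for all $w\preceq v$.

We use the parameters
$$s=(h+1)(\ell+1),\qquad t=6(h+2)^3s,\qquad W=(h+2)(t+1),$$
$$d=(h+1)W,\qquad k=(3h+5)d,\qquad K=k+h+1 .$$
Names and labels have at most $s$ bits. For a node $v$ with $n_0$ zeros and $n_1$ ones, let
$$J_v=n_0W+n_1(t+1),\qquad \rho_v=k+|v|-J_v-n_0d-3n_1d-3d .$$
Since $K\le 6(h+2)^3t$, $J_v\le hW$ and $h+s\le W$, we have
$$sK\le t^2,\qquad J_v+h+s\le d,\qquad t<d\le\rho_v\le K-3d .\tag{2}$$

Let $\Omega_0=\{1,\dots,K\}$. For $i=0,1,2$, let $p_i$ be the least prime $\ge|\Omega_i|$, identify $\Omega_i$ with a subset of the field $\mathbb F_{p_i}$, and put $\Omega_{i+1}=\Omega_i\times\mathbb F_{p_i}$. For a string $\sigma$ of at most $s$ bits, let $f_\sigma$ be the polynomial of degree less than $s$ with these bits as coefficients. For $A\subseteq\Omega_i$ write
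$$\sigma[A]=\{(\xi,f_\sigma(\xi)):\xi\in A\}\subseteq\Omega_{i+1}.$$

The ground set $E$ consists of disjoint copies $E_0,\dots,E_h$ of $\Omega_3$, called *blocks*. Hence $|E|=O(hK^8)$. Inside the block $E_{|v|}$ we define
$$P_v=\nu_v[\Omega_2]\ \supseteq\ Q_v=\nu_v[z_v[\Omega_1]]\ \supseteq\ R_v=\nu_v[z_v[y_v[\{1,\dots,\rho_v\}]]].$$
Here $|Q_v|\ge K$ and $|R_v|=\rho_v$. Distinct nodes of equal length have distinct names of equal length, and therefore distinct polynomials. Consequently
$$|P_v\cap P_w|<s\qquad\text{for } v\ne w.\tag{3}$$

A set $D\subseteq E$ has *type* $v$ if it meets the following demands:

(a) $|D\cap P_w|\ge d$ whenever $w0\preceq v$;

(b) $|D\cap Q_w|\ge 2d$ and $|D\cap P_w|\ge3d$ whenever $w1\preceq v$;

(c) $R_v\subseteq D$, $\ |D\cap Q_v|\ge\rho_v+2d$, and $|D\cap P_v|\ge\rho_v+3d$;

(d) $|D|\ge k+|v|$.

The *covers* are the sets that have some type, together with all sets of size at least $K$. Supersets of covers are covers, so their complements form an independence system. By the choice of $\rho_v$,

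$$\text{the demands of type } v \text{ on the disjoint sets } P_w,\ w\preceq v, \text{ add up to } k+|v|-J_v. \tag{4}$$

For a given $X\subseteq E$, define $\alpha_w\le\beta_w\le\gamma_w$ by
$$\begin{aligned}\alpha_w&=\min(|X\cap P_w|,\ d),\\ \beta_w&=\min(|X\cap P_w|,\ d+|X\cap Q_w|,\ 3d),\\ \gamma_w&=\min(|X\cap P_w|,\ d+|X\cap Q_w|,\ 3d+|X\cap R_w|),\end{aligned}$$
and put
$$g_v=J_v+\sum_{w0\preceq v}\alpha_w+\sum_{w1\preceq v}\beta_w+\gamma_v,\qquad L_v=|v|+\max(0,|X|-g_v).$$

**Claim 3:** The smallest set of type $v$ containing $X$ has size $k+L_v$. Hence
$$\tau(X)=\min\big(\max(|X|,K),\ k+\min_vL_v\big).$$

*Proof:* Within one block, the demands (a)–(c) concern nested sets. The number of elements to be added in that block is at least the largest shortfall, or zero if there is none. This number suffices, as one sees by serving the demands from the innermost set outwards.

It equals $d-\alpha_w$ in case (a), $3d-\beta_w$ in case (b), and $\rho_v+3d-\gamma_v$ in case (c). By (4), the smallest superset of $X$ satisfying (a)–(c) has size $|X|+k+|v|-g_v$. If this is below $k+|v|$, demand (d) is met by adding arbitrary elements. □

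Taking $X=\emptyset$, we see that the minimum covers have size $k$. By (d), they have type $\varepsilon$.

### The test

Fix $X\subseteq D$ with $|D|\le K$. Call a set *heavy* if it contains more than $t$ elements of $D$.

We use the list decoding theorem of Guruswami and Sudan [6]. Given $N$ distinct points of $\mathbb F_p^2$ and $\kappa\ge1$, one can list all polynomials of degree at most $\kappa$ whose graphs contain more than $\sqrt{\kappa N}$ of the points, in time polynomial in $N$, $\kappa$ and $p$. The first coordinates of the points need not be distinct.

**Claim 4:** From $D$ one can compute in polynomial time a list of correct pairs $(i,x_i)$ that includes

- $x_0$;
- all labels in $\nu_v$, whenever $P_v$ is heavy;
- $z_v$, whenever $Q_v$ is heavy;
- $y_v$, whenever $R_v$ is heavy.

*Proof:* By (2), list decoding of at most $K$ points finds every polynomial of degree less than $s$ that passes through more than $t$ of them. Apply it to each $D\cap E_j$. Keep the coefficient strings that are names of nodes of length $j$; this can be checked with $V$. Every $v$ with $P_v$ heavy is found.

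For each such $v$, project $D\cap P_v$ to its first coordinate, which lies in $\Omega_2$, and decode again. If $Q_v$ is heavy, then $z_v$ appears in the output, and $V$ identifies it. Finally, once $z_v$ is found, project $D\cap Q_v$ to $\Omega_1$ and do the same for $y_v$. □

The labels in this list, at their respective positions, are called *known*. A node is *known* if all labels in its name are known. The root is known. By (1), if $v$ is known and not a leaf, then $v0$ is known, and $v1$ is known if and only if $z_v$ is. A node is determined by $|v|$ and $a(v)$, so the known nodes can be listed in polynomial time.

If $D$ has type $u$, then $P_u$, $Q_u$ and $R_u$ are all heavy, since $\rho_u>t$. Thus
$$D\text{ has type }u\quad\Longrightarrow\quad u,\ z_u\text{ and }y_u\text{ are known}.\tag{5}$$
In particular, we can decide in polynomial time whether $D$ has a type. Claim 4 and $X\subseteq D$ also give
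$$\begin{aligned}w\text{ unknown}&\ \Longrightarrow\ \gamma_w\le t,\\ z_w\text{ unknown}&\ \Longrightarrow\ \gamma_w\le\alpha_w+t,\\ y_w\text{ unknown}&\ \Longrightarrow\ \gamma_w\le\beta_w+t.\end{aligned}\tag{6}$$

For a known node $v$, all terms of $g_v$ except $\gamma_v$ can be computed from $\nu_v$. We define a computable estimate $g_v^*\le g_v$ by distinguishing three cases.

- *Case 1:* $v$ is a leaf, or both $z_v$ and $y_v$ are known. Put $g_v^*=g_v$. (For a leaf, $z_v=x_{a(v)}$ and $y_v=S(x_{a(v)})$.)
- *Case 2:* $v$ is not a leaf and $z_v$ is unknown. Replace $\gamma_v$ by $\alpha_v$.
- *Case 3:* $v$ is not a leaf, $z_v$ is known and $y_v$ is unknown. Replace $\gamma_v$ by $\beta_v$.

Let $L_v^*=|v|+\max(0,|X|-g^*_v)$, so that $L_v^*\ge L_v$.

```
PROCEDURE TEST (X ⊆ D)
IF |D| > K: answer YES if X = D and NO otherwise. STOP.
Compute the known labels and the known nodes.
IF |D| < K and D has no type: answer NO. STOP.
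IF k + L*_v < |D| for some known node v: answer NO.
ELSE answer YES.
```

The answer for $|D|>K$ is correct, because all sets of size at least $K$ are covers. Every other answer NO is correct by the definition of covers or by Claim 3. The next three claims justify the final YES.

**Claim 5:** The minimum of $L_v$ over all nodes is attained at a known node.

*Proof:* Let $v$ be unknown, and let $u$ be its longest known prefix. Then $u1\preceq v$, and $z_u$ is unknown. The node $v'=u0\cdots0$ of length $|v|$ is known. We compare $g_v$ with $g_{v'}$.

The proper prefixes of $u$ contribute equally to both. By (6), the prefix $u$ contributes at most $t$ more to $g_v$ than to $g_{v'}$. Each of the at most $h$ longer prefixes of $v$ contributes at most $t$. On the other hand, $v'$ arises from $v$ by turning at least one 1 into a 0, so
$$J_{v'}-J_v\ge W-(t+1)>(h+1)t.$$
Hence $g_{v'}\ge g_v$, and $L_{v'}\le L_v$. □

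**Claim 6:** If $v$ is known and $g_v^*<g_v$, then $v$ has a known child $c$ with $L^*_c\le\max(|v|+1,L_v)$.

*Proof:* Take $c=v0$ in Case 2 and $c=v1$ in Case 3. Then $c$ is known, and the block $E_{|v|}$ contributes the same term to $g_c^*$ as to $g_v^*$. The earlier blocks also contribute equally. Since $J_c\ge J_v+t+1$, we get from (6) that
$$g^*_c\ge g_v^*+t+1\ge g_v+1.$$
Therefore $L_c^*\le|v|+1+\max(0,|X|-g_v-1)=\max(|v|+1,L_v)$. □

So an error at $v$ can matter only if $|D|\le k+|v|+1$. A cover that small supplies the missing label:

**Claim 7:** If $D$ is a cover, $v$ is known, and $|D|\le k+|v|+1$, then $g_v^*=g_v$.

*Proof:* Suppose $g_v^*<g_v$. In Case 2 we have $\gamma_v>\alpha_v$, which forces $|X\cap P_v|>d$. In Case 3 we have $\gamma_v>\beta_v$, which forces $|X\cap P_v|>3d$.

In either case $v$ is not a leaf, so $|D|\le k+h<K$. Hence $D$ has some type $u$, and $|u|\le|v|+1$ by (d). By (4), $|D|$ exceeds the sum of the demands on the sets $P_w$, $w\preceq u$, by at most $J_u+h$.

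If $v$ were not a prefix of $u$, then $P_v$ would share a block with at most one of these sets. By (3) and (2), we would get
$$|D\cap P_v|\le J_u+h+s\le d,$$
a contradiction. Thus $u\in\{v,v0,v1\}$.

If $u=v$ or $u=v1$, then $z_v$ and $y_v$ are known by (5) and (1), which puts us in Case 1. If $u=v0$, then $z_v=y_{v0}$ is known, so we are in Case 3. But the demand of type $v0$ on $P_v$ is $d$, whence
$$|D\cap P_v|\le d+J_u+h\le2d.$$
This contradicts $|X\cap P_v|>3d$. □

Now let $D$ be a cover with $\tau(X)<|D|\le K$. By Claims 3 and 5, some known node $v$ has $k+L_v<|D|$. If $g_v^*=g_v$, the procedure answers NO on account of $v$. Otherwise $|D|>k+|v|+1$ by Claim 7, and the child $c$ of Claim 6 has $k+L_c^*<|D|$. Again the answer is NO. So the procedure is correct.

Finally, a minimum cover has type $\varepsilon$, so by (5) it reveals $y_\varepsilon=x_T$. We have shown

**Proposition 3.1:** Every instance of SVL defines an independence system on polynomially many elements with the following properties. Its optimality test can be carried out in polynomial time, and $x_T$ can be computed in polynomial time from any maximum independent set. Both algorithms use $S$ and $V$ only as oracles. □

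By a *class* of independence systems we mean any set of strings, each describing a system whose ground set can be listed in polynomial time. Membership in the class need not be decidable. A polynomial algorithm for the test can be converted into a circuit, so Propositions 2.2 and 3.1 give our main result.

**Theorem 3.2:** MAX and SVL reduce to each other in polynomial time. In particular, the following are equivalent:

1) For every class of independence systems with a polynomial time optimality test, maximum independent sets can be found in polynomial time.
2) SVL can be solved in polynomial time. □

## 4 The Oracle Case

A *random line of order* $h$ has labels $x_i=(i,\xi_i)$ for $0\le i\le2^h$. Here $\xi_0=0^h$, and the other $\xi_i\in\{0,1\}^h$ are uniform and independent. The oracle $V$ recognizes the labels. The oracle $S$ maps $x_i$ to $x_{i+1}$ for $i<2^h$ and fixes all other strings. The following fact is standard.

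**Lemma 4.1:** An algorithm making at most $q$ calls to $S$ and $V$ outputs a label $x_i$ with $i>q$ with probability at most $(q+1)2^{-h}$.

*Proof:* Count the output as one more call. Run the algorithm with modified oracles, which treat a string as a label only if it is $x_0$ or has already been returned as the successor of such a label. At most $x_1,\dots,x_q$ are returned in this way.

Each call of this run is independent of the $\xi_i$ not yet returned. It therefore hits one of their labels with probability at most $2^{-h}$. If no call does so, the run agrees with the true run, and the output is not a label $x_i$ with $i>q$. □

**Corollary 4.2:** There is a constant $\delta>0$ such that the following holds for all large $n$. Suppose that a randomized algorithm accesses an $n$-element independence system only through its optimality test. Suppose also that, for every system, it finds with probability at least $1/2$ an independent set whose size is within $\delta n^{1/65}$ of the maximum. Then it makes at least $2^{\delta n^{1/65}}$ tests in the worst case.

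*Proof:* Apply Section 3 to a random line of order $h$. Here $\ell=2h+1$, so $s=O(h^2)$, $t=O(h^5)$, $K=O(h^8)$ and $|E|=O(h^{65})$. Choose $h=\Theta(n^{1/65})$ with $|E|\le n$, and fill up the ground set with elements that lie in no independent set.

A cover of size at most $k+h/2$ has a type $u$ with $|u|\le h/2$. By (5) it reveals $x_{b(u)}$, where $b(u)\ge2^{h/2}$. By Lemma 4.1, for large $h$, producing such a label with probability $1/2$ takes at least $2^{h/2}$ calls to the line. Each test, and the final decoding, costs only $h^{O(1)}$ calls. □

It remains to treat the question of [9] in the form in which it was asked: does NP-hardness pass from an unweighted problem to its optimality test?

**Theorem 4.3:** Assume NP $\not\subseteq$ BPP. There exist an oracle $O$ and independence systems $\mathcal I_\varphi$, one for each Boolean formula $\varphi$, on ground sets of polynomial size, such that:

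1) Independence can be decided in polynomial time with access to $O$.
2) $\varphi$ is satisfiable if and only if $\mathcal I_\varphi$ has an independent set of a certain size, computable from $\varphi$ in polynomial time.
3) No deterministic polynomial time algorithm decides satisfiability with access to $O$ and to the optimality tests of all the $\mathcal I_\varphi$.

*Proof:* Let $O$ consist of independent random lines, one of each order $h\ge1$. For a formula $\varphi$ of length $h$, apply the construction of Section 3 to the line of order $h$. Write $x^\circ=x_{2^{h-1}}$ for its middle label. We make two changes:

- All nodes beginning with 1 are discarded.
- The type $\varepsilon$ is replaced by one *root type* for each satisfying assignment $\omega\in\{0,1\}^h$. It is defined like type $\varepsilon$, but with the string $(\omega,x^\circ)$ in place of $z_\varepsilon$.

A cover of size $k$ now exists if and only if $\varphi$ is satisfiable, which gives 2). In the block $E_0$, the decoding of Claim 4 lists every string $(\omega,x^\circ)$ whose set $Q_\varepsilon$ is heavy, and then recovers $y_\varepsilon$ if the corresponding $R_\varepsilon$ is heavy. Each listed $\omega$ can be checked against $\varphi$. So all types of a set of size less than $K$ can still be found, which gives 1).

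Run PROCEDURE TEST with the nodes beginning with 0 only. We claim that *its answer is correct unless the decoding of $D$ produces $x^\circ$.*

Suppose that $|D|\le K$ and that $x^\circ$ is not produced. Then no root type has a heavy set $Q_\varepsilon$. Hence $D$ has no root type. Nor does it have type 0, since $y_0=x^\circ$. So the procedure decides correctly whether $D$ is a cover, and if it is, then $|D|\ge k+2$. For every root type,
$$g_\varepsilon\le\alpha_\varepsilon+t<\alpha_\varepsilon+W\le g_0,\qquad\text{and hence}\qquad L_0\le\max(1,L_\varepsilon).$$
Thus, if some set of a root type contains $X$ and is smaller than $D$, the same is true of a set of type 0. The root types can therefore be ignored. Claims 5–7 hold with the same proofs for the nodes beginning with 0, and the claim follows.

To prove 3), fix a polynomial time oracle machine $A$. Suppose that it decides satisfiability for a set of oracles $O$ of positive measure. By Lévy's zero-one law, the lines of orders up to some $h_0$ can be fixed so that the conditional measure of this set is at least $0.9$.

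For a given input, let $q$ be a polynomial bound on the number of calls to the lines made by $A$ and by PROCEDURE TEST on its behalf. Put
$$h_1=\max\big(h_0,\lceil\log_2 (10(q+1))\rceil\big).$$
We simulate $A$ without oracles.

The lines of order at most $h_0$ are built into the algorithm. The other lines of order at most $h_1$ are sampled in full. Tests belonging to these orders are answered by Claim 3, running through all nodes and all assignments. This takes polynomial time.

For larger orders, each $\xi_i$ is sampled when it is first needed. Tests are answered by the procedure, and the simulation gives up if a decoding produces the middle label. Since $2^{h-1}>q$ for these orders, Lemma 4.1 bounds the probability of giving up by
$$\sum_{h>h_1}(q+1)2^{-h}\le0.1.$$

The simulation therefore decides satisfiability with probability at least $0.8$, contrary to NP $\not\subseteq$ BPP. So each machine succeeds only on a null set of oracles. There are countably many machines, and hence almost every $O$ satisfies 3). □

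## 5 Remarks

1. The closest earlier results concern weighted problems. Schulz, Weismantel and Ziegler [14] proved that augmentation and optimization are equivalent for 0/1 programs, and Schulz [13] includes optimality testing among fifteen equivalent problems. These reductions change the weights. Proposition 2.1 and Corollary 4.2 show that, for independence systems, some such freedom is necessary, and that weight 2 already provides it.

   The proof of Proposition 2.1 also works if a set $F\subseteq C$ can be forced into the solution. This explains two of the examples in [9]. For Max-Cut, weight 2 can be simulated. For Max Clique, a vertex is forced by deleting its non-neighbours.

2. Exponential lower bounds for the plain independence oracle go back to Hausmann and Korte [8]. The optimality test is a stronger oracle, since it also reports on solutions that have not been found.

   Several of our tools are borrowed. Turning a recursion with unique, verifiable answers into a line, as in Proposition 2.2, follows Harsha, Mitropolsky and Rosen [7]. Claim 1 is what makes their idea applicable here. Recursive halving of a line goes back to Bennett [2] and is used in [4, 5, 10]. Graphs of polynomials as nearly disjoint sets are the designs of Nisan and Wigderson [11]. The measure argument in Theorem 4.3 follows Bennett and Gill [3]. The new ingredient is the system of demands (a)–(d), together with the exact test for it.

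3. Known results on SVL now transfer to MAX. Bitansky, Paneth and Rosen [4] proved that SVL is intractable if subexponentially secure indistinguishability obfuscation and injective one-way functions exist. Under that assumption, Theorem 3.2 gives a class, without any oracle, in which optimal solutions can be recognized but not found in polynomial time. Conversely, a polynomial algorithm for MAX would solve simple stochastic games and P-matrix linear complementarity problems, which reduce to SVL (see [5]).

4. Hohmann and Kern were motivated by the relation between local and global optima. SVL reduces to a problem in the local search class PLS [10], and finding a weighted cut that is locally maximal under single vertex moves is PLS-complete [12]. Hence, for every class of independence systems with a polynomial optimality test, finding a *global* optimum reduces to finding a *locally* maximal cut.

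5. The systems of Section 3 are constructed for the purpose, and we claim nothing about particular graph problems. The exponent $1/65$ has not been optimized. We do not know whether $2^{o(n)}$ tests always suffice, nor whether the oracle in Theorem 4.3 can be removed under a standard assumption.

## References

1. Abbot T, Kane D, Valiant P (2004) On algorithms for Nash equilibria. Manuscript
2. Bennett CH (1989) Time/space trade-offs for reversible computation. SIAM J Comput 18:766–776
3. Bennett CH, Gill J (1981) Relative to a random oracle $A$, $P^A\ne NP^A\ne$ co-$NP^A$ with probability 1. SIAM J Comput 10:96–113
4. Bitansky N, Paneth O, Rosen A (2015) On the cryptographic hardness of finding a Nash equilibrium. Proc 56th FOCS, 1480–1498
5. Fearnley J, Gordon S, Mehta R, Savani R (2020) Unique end of potential line. J Comput Syst Sci 114:1–35
6. Guruswami V, Sudan M (1999) Improved decoding of Reed–Solomon and algebraic-geometry codes. IEEE Trans Inform Theory 45:1757–1767
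7. Harsha P, Mitropolsky D, Rosen A (2023) Downward self-reducibility in TFNP. Proc 14th ITCS
8. Hausmann D, Korte B (1978) Lower bounds on the worst-case complexity of some oracle algorithms. Discrete Math 24:261–276
9. Hohmann C, Kern W (1990) Optimization and optimality test for the Max-Cut Problem. ZOR – Methods and Models of Operations Research 34:195–206
10. Hubáček P, Yogev E (2020) Hardness of continuous local search: query complexity and cryptographic lower bounds. SIAM J Comput 49:1128–1172
11. Nisan N, Wigderson A (1994) Hardness vs randomness. J Comput Syst Sci 49:149–167
12. Schäffer AA, Yannakakis M (1991) Simple local search problems that are hard to solve. SIAM J Comput 20:56–87
13. Schulz AS (2009) On the relative complexity of 15 problems related to 0/1-integer programming. In: Research Trends in Combinatorial Optimization. Springer, Berlin, 399–428
14. Schulz AS, Weismantel R, Ziegler GM (1995) 0/1-integer programming: optimization and augmentation are equivalent. Proc 3rd ESA, Lecture Notes in Computer Science 979:473–483
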